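# A Short Proof of Distributed Leader Following for Linear Heterogeneous Multi-Agent Systems over Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of a leader-following theorem of Chung and Kia. The theorem concerns controllable, heterogeneous, linear time-invariant (LTI) followers on an acyclic digraph whose global sink is a leader with unknown dynamics. It states that under a certain distributed law every follower reaches each sampled state of the leader, up to a prescribed offset, at the next sampling time, and does so with its minimum energy input. We show that this law is identically equal to the minimum energy input plus a linear function of the neighbors' deviations from their own minimum energy trajectories. A follower can therefore deviate only if one of its neighbors does, and on an acyclic digraph none can. We also show that on every topology with a cycle the conclusion fails for some closed-loop solution with single integrator followers.

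**Index Terms**—multi-agent systems, leader-following, minimum energy control, acyclic digraphs

## I. Introduction

Many cooperative tasks require a multi-agent system to track a signal that only a few of its members observe. In a leader-following problem this signal is the state of a leader, and the remaining agents must infer it from their neighbors. The leader is called active when it has an input of its own. This paper concerns the case in which nothing is known about an active leader except samples of its state.

*Literature review*: Tracking of an active leader is studied in [1] when the followers know the leader's input, and in [2] when that input is unknown but bounded. Both works are asymptotic and use a model of the leader. Chung and Kia dispense with the model and ask the followers to reach each sample by the time the next one is taken. Starting from classical minimum energy control [3], they solve this problem over acyclic digraphs, for homogeneous LTI followers in [4] and for heterogeneous followers with offsets in [5].

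The only proof of the heterogeneous theorem known to us is the one in [5, Appendix A]. It partitions the followers into layers and nests an induction over the layers inside an induction over the sampling intervals. The inductive step integrates the full distributed law and substitutes the neighbors' trajectories under the integral to find the state. A second calculation repeats the substitution to find the input.

*Statement of contributions*: We prove [5, Theorem IV.1] in full and under its original hypotheses. We first rewrite the control law in terms of deviations from the minimum energy trajectories. The result, identity (9), holds for arbitrary values of the states, so its derivation needs no inductive hypothesis and no acyclicity. Acyclicity is then used once, to select a follower for which the coupling term vanishes. The layers, the nested inductions with their base cases, the integration of the coupling terms and the second calculation are no longer needed.

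The control law and the theorem are due to Chung and Kia. The cancellations behind (9) also occur within their calculations, for neighbors already known to be on their minimum energy trajectories. Propagating errors along an acyclic graph is a standard device; see [6] and, more recently, [7, Corollary 2]. Our contribution is the identity and the short proof that it gives. No result of [4] or [5] is used.

*Organization*: Section II fixes the notation and Section III describes the problem. Section IV states the theorem. Section V shows by example why acyclicity must enter its proof, and Section VI concludes. The proof of the theorem is in Appendix A.

## II. Notations

*Notation*: The real numbers and the non-negative integers are denoted by $\mathbb R$ and $\mathbb Z_{\ge0}$, and $\top$ denotes transposition. Superscripts $i$ and $j$ label agents.

*Graph theoretic notations and definitions*: An edge $(i,j)$ of a digraph means that $i$ receives information from $j$, and $j$ is then an *out-neighbor* of $i$. A *global sink* is a node that has no out-neighbor and can be reached from every other node along a directed path. A digraph is *acyclic* if it has no directed cycle, self-loops included.

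In a finite acyclic digraph, every nonempty set $\mathcal S$ of nodes contains a node with no out-neighbor in $\mathcal S$. Otherwise one could follow edges inside $\mathcal S$ until a node repeats.

## III. Problem definition

The followers obey

$$
\dot x^i(t)=A^ix^i(t)+B^iu^i(t),\qquad i\in\{1,\dots,N\},\tag{1}
$$

where $x^i\in\mathbb R^n$, $u^i\in\mathbb R^{m^i}$, and each pair $(A^i,B^i)$ is controllable. The leader, node $0$, has an arbitrary state $x^0(t)\in\mathbb R^n$, sampled at times $0=t_0<t_1<\cdots$. We call $[t_k,t_{k+1}]$ an *epoch* and write $T_k=t_{k+1}-t_k$.

The agents interact over a digraph $\overline{\mathcal G}$ on $\{0,\dots,N\}$ in which the leader is a global sink. For followers $i$ and $j$, let $a_{ij}\in\{0,1\}$ indicate whether $(i,j)$ is an edge. Let $\mathit 1^i\in\{0,1\}$ indicate whether $(i,0)$ is an edge, that is, whether $i$ receives the samples $x^0(t_k)$. With $d^i_{\rm out}=\sum_{j=1}^Na_{ij}$, define

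$$
\omega_l^i=\frac{\mathit 1^i}{\mathit 1^i+d^i_{\rm out}},\qquad
\omega_f^i=\frac{1}{\mathit 1^i+d^i_{\rm out}}.
$$

The denominators are positive because every follower has a path to the leader, and $\omega_l^i+d^i_{\rm out}\omega_f^i=1$.

Each follower has an offset $F^{i0}(t_k)\in\mathbb R^n$, which may depend on $k$. The relative offsets are $F^{ij}(t_k)=F^{i0}(t_k)-F^{j0}(t_k)$. The objective is

$$
x^i(t_{k+1})=x^0(t_k)-F^{i0}(t_k).\tag{2}
$$

A *solution* is a continuous trajectory that is differentiable and satisfies (1) in the interior of each epoch. The right-hand sides considered below are continuous there, so this notion includes all absolutely continuous solutions.

## IV. Main result

We begin with a single follower. Its controllability Gramian

$$
G^i(s)=\int_0^s e^{A^i\sigma}B^iB^{i\top}e^{A^{i\top}\sigma}\,d\sigma
$$

is invertible for $s>0$. Indeed, if $v^\top G^i(s)v=0$, then $v^\top e^{A^i\sigma}B^i$ vanishes on $[0,s]$. Differentiating at $0$ gives $v^\top(A^i)^pB^i=0$ for all $p\ge0$, and controllability gives $v=0$.

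Fix an epoch, and put $G_k^i=G^i(T_k)$ and

$$
\overline G_k^i(t)=\int_{t_k}^t e^{A^i(t-\tau)}B^iB^{i\top}e^{A^{i\top}(t_{k+1}-\tau)}\,d\tau
=G^i(t-t_k)\,e^{A^{i\top}(t_{k+1}-t)}.\tag{3}
$$

Thus $P^i(t)=\overline G_k^i(t)^{-1}$ exists for $t\in(t_k,t_{k+1}]$. Suppressing the index $k$, we abbreviate

$$
K^i(t)=B^{i\top}e^{A^{i\top}(t_{k+1}-t)}(G_k^i)^{-1},\qquad
r^i=x^0(t_k)-F^{i0}(t_k)-e^{A^iT_k}x^i(t_k).\tag{4}
$$

The vector $r^i$ is the amount by which follower $i$ would miss its target with zero input. The classical minimum energy input [3] for the transfer (2) is

$$
\hat u^i(t)=K^i(t)\,r^i.\tag{5}
$$

**Lemma IV.1.** *The unique solution of (1) on $[t_k,t_{k+1}]$ that starts at $x^i(t_k)$ and has input $\hat u^i$ is*

$$
\hat x^i(t)=e^{A^i(t-t_k)}x^i(t_k)+\overline G_k^i(t)(G_k^i)^{-1}r^i,\tag{6}
$$

*and $\hat x^i(t_{k+1})=x^0(t_k)-F^{i0}(t_k)$.*

*Proof.* By (3), equation (6) is the variation of constants formula for the input (5). Since $\overline G_k^i(t_{k+1})=G_k^i$, the final state is $e^{A^iT_k}x^i(t_k)+r^i=x^0(t_k)-F^{i0}(t_k)$. ∎

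Only a follower that samples the leader can evaluate (5) directly. The distributed law of Chung and Kia [5, Eq. (9)], with the common factor $K^i(t)$ taken out, is

$$
u^i(t)=K^i(t)\Big(\omega_l^i\,r^i+\omega_f^i\sum_{j=1}^Na_{ij}\big(z^j(t)+c^{ij}\big)\Big),\qquad t\in(t_k,t_{k+1}],\tag{7}
$$

with $u^i(t_0)=0$, where

$$
\begin{aligned}
z^j(t)&=G_k^jP^j(t)\big(x^j(t)-e^{A^j(t-t_k)}x^j(t_k)\big),\\
c^{ij}&=e^{A^jT_k}x^j(t_k)-e^{A^iT_k}x^i(t_k)-F^{ij}(t_k).
\end{aligned}\tag{8}
$$

A follower that does not sample the leader has $\omega_l^i=0$, so it does not need $r^i$ to evaluate (7).

**Theorem IV.1** (Chung and Kia [5, Theorem IV.1]). *Let every pair $(A^i,B^i)$ be controllable, and let $\overline{\mathcal G}$ be acyclic with the leader as its global sink. For any initial states, leader signal, sampling times and offsets as in Section III, the closed loop (1), (7) has exactly one solution on the union of the epochs. For every $k\in\mathbb Z_{\ge0}$ and all followers $i,j$, it satisfies:*

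*(a) $x^i(t_{k+1})=x^0(t_k)-F^{i0}(t_k)$ and $x^j(t_{k+1})-x^i(t_{k+1})=F^{ij}(t_k)$;*

*(b) $x^i(t)$ is given by (6) for $t\in[t_k,t_{k+1}]$;*

*(c) $u^i(t)$ is given by (5) for $t\in(t_k,t_{k+1}]$.*

Appendix A contains the proof, which uses neither the following remarks nor Section V.

**Remark IV.1** (Minimum energy control). Statement (c) implies optimality by the classical orthogonality argument. Suppose that a square integrable input $\hat u^i+w$ also achieves (2) from $x^i(t_k)$. Then $\int e^{A^i(t_{k+1}-\tau)}B^iw(\tau)\,d\tau=0$, with the integral taken over the epoch. By (4) and (5), $\int\hat u^{i\top}w=0$, and hence $\int\|\hat u^i+w\|^2=\int\|\hat u^i\|^2+\int\|w\|^2$. □

**Remark IV.2** (The signal obtained from a neighbor). By (b) and (8), $z^j(t)=r^j$ throughout $(t_k,t_{k+1}]$. This signal is therefore bounded, although $P^j(t)$ is unbounded as $t\to t_k^+$. It is stated in [5, Remark IV.2] that $(G_k^j)^{-1}z^j(t)$ tends to zero in this limit. That holds only when $r^j=0$, but the theorem does not depend on it. □

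## V. Demonstrative examples

One might try to shorten the proof further by checking that (6) solves the closed loop and then invoking uniqueness for linear differential equations. The singularity of $P^j$ at $t_k$ invalidates this shortcut, as the next two examples show. Both take place in the first epoch, with $x^0(0)$, the initial states and the offsets all zero. Thus $r^i=0$ and $c^{ij}=0$, and statement (a) would require $x^i(t_1)=0$.

### A. Single integrators over any topology with a cycle

Let $n=1$, $A^i=0$ and $B^i=1$. Suppose that the leader is a global sink but $\overline{\mathcal G}$ has a cycle. Here $K^i=1/T_0$ and $z^j=T_0x^j/t$, so the stacked closed loop is

$$
\dot x=\frac1t\,Wx,\qquad W=[\omega_f^ia_{ij}].
$$

The matrix $W$ is entrywise non-negative, and the cycle prevents it from being nilpotent. Its spectral radius $\rho$ is therefore positive. The spectral radius of a non-negative matrix is an eigenvalue [8, Theorem 8.3.1], so $Wv=\rho v$ for some real $v\ne0$. Then $x(t)=t^\rho v$ is a solution that starts at zero and violates (a).

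### B. Double integrators with continuous inputs

Requiring continuous inputs does not restore uniqueness in general. Take $16$ double integrators, each of which samples the leader and has the other $15$ as out-neighbors. Then $\omega_f^i=1/16$, and (7) becomes

$$
u^i(t)=\frac1{16}\sum_{j\ne i}B^\top G(t)^{-1}x^j(t),\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
G(t)=\begin{bmatrix}t^3/3&t^2/2\\t^2/2&t\end{bmatrix}.
$$

We have $B^\top G(t)^{-1}=[\,-6/t^2\ \ \ 4/t\,]$. If $x^j(t)=[\,t^{5/2}\ \ \ \tfrac52t^{3/2}\,]^\top$ for all $j$, then

$$
u^i(t)=\tfrac{15}{16}(-6+10)\sqrt t=\tfrac{15}{4}\sqrt t,
$$

which is the second derivative of $t^{5/2}$. These trajectories therefore form a solution with continuous inputs and $u^i(0)=0$, and this solution violates (a).

## VI. Conclusion

The law of Chung and Kia differs from the minimum energy input only by a linear function of the neighbors' deviations. For controllable followers on an acyclic digraph with the leader as global sink, their theorem follows from this identity and the variation of constants formula. The examples show that the single appeal to acyclicity cannot be replaced by a general uniqueness theorem.

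## Appendix A

*Proof of Theorem IV.1.* Solutions on consecutive epochs concatenate, so it suffices to treat one epoch with arbitrary starting states $x^i(t_k)$.

For $t\in(t_k,t_{k+1}]$ and any values of the states $x^j(t)$, the definitions (4), (6) and (8) give

$$
z^j(t)=r^j+G_k^jP^j(t)\big(x^j(t)-\hat x^j(t)\big),\qquad c^{ij}=r^i-r^j.
$$

The vector $r^j$ cancels in the sum $z^j+c^{ij}$. Since $\omega_l^i+d^i_{\rm out}\omega_f^i=1$, the law (7) is

$$
u^i(t)=\hat u^i(t)+\omega_f^iK^i(t)\sum_{j=1}^Na_{ij}\,G_k^jP^j(t)\big(x^j(t)-\hat x^j(t)\big).\tag{9}
$$

By (9) and Lemma IV.1, $(\hat x^1,\dots,\hat x^N)$ is a closed-loop solution with inputs $\hat u^i$. It satisfies (b), (c) and the first equality of (a). Subtracting that equality for $i$ from the one for $j$ gives the second.

Now take any solution, and let $\mathcal S$ be the set of followers with $x^i\not\equiv\hat x^i$ on the epoch. If $\mathcal S$ is nonempty, acyclicity gives an $i\in\mathcal S$ with no out-neighbor in $\mathcal S$. For this $i$ the sum in (9) vanishes, so $u^i=\hat u^i$. Lemma IV.1 then gives $x^i\equiv\hat x^i$, contradicting $i\in\mathcal S$. Hence $\mathcal S$ is empty and there is no other solution. ∎
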